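# One Random Shift Gives Polylogarithmic Regret against Oblivious Adversaries in Linear MDPs with Known Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms for linear Markov decision processes (MDPs) promise polylogarithmic regret for stochastic rewards with a gap, and $\tilde O(\sqrt K)$ regret over $K$ episodes for adversarial rewards. We show that the polylogarithmic rate is also typical against oblivious adversaries. Consider a linear MDP with known transitions, bandit feedback, $H$ steps, $A$ actions, and $d$ features that span the action indicators. Shift any fixed reward sequence by one random offset per step and action, drawn once from $[0,\sigma]$. Our algorithm has expected regret $\mathrm{poly}(d,H,A,\log K)/\sigma$ on the shifted rewards, with no gap, margin or coverage assumption. This follows from a high-probability bound that also holds against adaptive adversaries: regret is controlled by the difficulty of the running averages of the rewards, each viewed as a stochastic problem. The same algorithm keeps $\tilde O(\sqrt K)$ worst-case regret. The factor $1/\sigma$ is necessary for $\sigma\gtrsim K^{-1/2}$, and learners that discard the observed states can suffer $\Omega(\sqrt K)$ regret even for constant $\sigma$.

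## 1 Introduction

In episodic reinforcement learning, an agent repeatedly runs a policy in an MDP and is compared with the best fixed policy. Linear MDPs make this problem tractable in large state spaces by describing rewards and transitions through $d$ features (Jin et al., 2020).

Two reward models dominate the literature. Stochastic rewards allow regret logarithmic in $K$ if every suboptimal action has a uniform gap (He et al., 2021). Adversarial rewards allow $\tilde O(\sqrt K)$ regret (Neu & Olkhovskaya, 2021). Anonymous (n.d.) gives a best-of-both-worlds (BoBW) algorithm for known transitions and a finite policy set. It attains both rates without being told the reward type, provided the stochastic problem has a unique best policy.

However, the fast rate covers few environments. Gaps usually vanish in continuous state spaces, since some states lie arbitrarily close to a decision boundary. Rewards also drift, so the best policy changes. In either case the BoBW guarantee reverts to $\sqrt K$. It is therefore natural to ask whether $\sqrt K$ is the usual cost of changing rewards, or only the cost of finely tuned sequences.

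In this paper, we show that the hard sequences are exceptional when the transitions are known and the action set is finite.

- **A bound for every sequence (Theorem 1).** Up to a factor $\mathrm{poly}(d,H,\log K)$, regret is at most $\min\{\sqrt K,\,1+\sum_k\Gamma(\bar\theta_k)/k\}$ with high probability. Here $\bar\theta_k$ is the average reward parameter after $k$ episodes, and $\Gamma$ generalizes the inverse gap. The leading policy may change arbitrarily.
- **Polylogarithmic regret after one shift (Theorem 2).** If an oblivious sequence is shifted by random action offsets of size $\sigma$, expected regret against all policies is $\mathrm{poly}(d,H,A,\log K)/\sigma$. If only the rewards are linear, the same holds with a factor $(2A)^H$.
- **Lower bounds (Theorem 3).** The dependence on $\sigma$ is optimal up to logarithms for $\sigma\gtrsim K^{-1/2}$. Reducing the MDP to a linear bandit over expected features cannot give such a result.

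To our knowledge, Theorem 2 is new even for two-armed bandits. Our powers of $d$ and $H$ are larger than those of specialized algorithms, and we make no claim about running time.

## 2 Related Work

**Linear MDP.** The adversarial rate $\tilde O(\sqrt K)$ is now known with unknown transitions (Liu et al., 2024), also in polynomial time (Liu et al., 2026; Levy et al., 2026). In stochastic contextual bandits, margin and diversity conditions can replace the gap (Papini et al., 2021).

**Best-of-both-worlds.** This question originates with Bubeck & Slivkins (2012) and has been studied for linear bandits and tabular MDPs (Jin & Luo, 2020; Lee et al., 2021; Dann et al., 2023). Fast rates extend to corrupted rewards (Zimmert & Seldin, 2021) and to sequences in which one arm eventually keeps a linear lead (Seldin & Slivkins, 2014; Pogodin & Lattimore, 2019). These conditions all refer to one distinguished comparator. Kato & Ito (2025) allow a margin condition, with regret polynomial in $K$.

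**Random perturbations.** Our model is a smoothed analysis in the sense of Spielman & Teng (2004). Smoothed online learning usually draws fresh noise in each round (Rakhlin et al., 2011), whereas our shift is drawn once. Averaging gap-dependent bounds over a prior is classical for stochastic bandits (Lai, 1987; Atsidakou et al., 2023). With full information, perturbations stabilize the leader (Kalai & Vempala, 2005), and following the leader has logarithmic regret under curvature or smoothness (Huang et al., 2017; Luo et al., 2024). With bandit feedback the leader is unknown, and past rewards cannot be sampled again.

## 3 Setting

The MDP has a measurable state space, $A\ge2$ actions and $H$ steps. Its initial distribution and transition kernels $P_h$ are known. There are $K\ge2$ episodes.

**Assumption 1 (Linear rewards).** *For a known map $\phi$ into the unit ball of $\mathbb R^d$, the mean rewards are $r_{k,h}(s,a)=\langle\phi(s,a),\theta_{k,h}\rangle\in[0,1]$, with $\|\theta_{k,h}\|\le\sqrt d$.*

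The adversary chooses $\theta_k=(\theta_{k,h})_h$ before episode $k$ and may use all earlier episodes. The agent observes its trajectory and rewards $y_{k,h}\in[0,1]$ with conditional means $r_{k,h}(s_{k,h},a_{k,h})$.

The policy set $\Pi$ is either a finite set of Markov policies or the set of all of them. Let $\mathcal Q$ be the set of finite mixtures over $\Pi$. Every mixture has the same state-action marginals as some Markov policy (Puterman, 1994, Section 5.5). With $D=dH$ and $\phi_h=\phi(s_h,a_h)$, define
$$\phi_q=\big(\mathbb E^q\phi_h\big)_{h}\in\mathbb R^D,\qquad \Sigma_q=\tfrac1K I+\operatorname{blockdiag}_h\big(\mathbb E^q\phi_h\phi_h^\top\big).$$
Both are affine in $q$, and $\phi_q\phi_q^\top\preceq H\Sigma_q$.

The set of pairs $(\phi_q,\Sigma_q)$ is compact. For the set of all policies, this holds because the marginals have densities at most $A^H$ relative to those of the uniform policy, and the flow constraints are weak-* closed.

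As observed by Anonymous (n.d.), the value of $q$ in episode $k$ is $\langle\phi_q,\theta_k\rangle$. The agent plays $\pi_k\in\mathcal Q$, and
$$\operatorname{Reg}(K;\Pi)=\max_{q\in\mathcal Q}\sum_{k=1}^K\langle\phi_q-\phi_{\pi_k},\theta_k\rangle .$$
This definition averages over the draw from the mixture $\pi_k$, which does not affect expected regret.

The next two assumptions are not needed for Theorem 1.

**Assumption 2 (One random shift).** *There are vectors $e_a$ with $\langle\phi(s,a'),e_a\rangle=\mathbb 1\{a'=a\}$, and*
$$\theta_{k,h}=\theta^0_{k,h}+\sum_a b_{h,a}e_a .$$
*The sequence $(\theta_k^0)$ is arbitrary and fixed in advance. The offsets $b_{h,a}$ are independent and uniform on $[0,\sigma]$. Assumption 1 holds for every value of $b$, so $\sigma\le1$.*

The agent knows neither $b$ nor $\sigma$. Missing action indicators can be appended to the features, which replaces $d$ by $O(d+A)$.

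**Assumption 3 (Linear transitions).** *$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, where $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$ for all bounded measurable $f$.*

## 4 Algorithm

The algorithm keeps an account against every policy. It occasionally credits the account with a constant, which we call a loan. If $U_k$ is the total loaned before episode $k$, the *balance* against $q$ is
$$X_k(q)=U_k+\sum_{j\le k}\langle\phi_{\pi_j}-\phi_q,\theta_j\rangle .$$
If the balance stays nonnegative, regret is at most $U_K$. Algorithm 1 maintains an affine estimate $B$ of the balance. Given $\delta\in(0,1/2]$, its parameters are
$$J=\lceil(D+1)\log_2(9K)\rceil,\quad \epsilon=\frac1{4J},\quad \gamma=\frac{\epsilon^2}{20},\quad G=\sqrt{\frac D\gamma},\quad \ell=\log\frac{6J}\delta,\quad \kappa=\frac{100G^2\ell}{\epsilon^2}.$$

**Algorithm 1** (Main loop, which halts immediately after episode $K$)

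1. Take an initial loan, setting $B\equiv3\sqrt{\kappa D}$.
2. Let $\beta=\min_{\mathcal Q}B$. If $\beta<2\sqrt{\kappa D}$, play arbitrarily until the end.
3. Run Algorithm 2, receive $\hat Y$, and set $B\leftarrow B+\hat Y$.
4. If the phase expired, take a loan, setting $B\leftarrow B+2\beta$.
5. Return to Line 2.

**Algorithm 2** (One phase)

1. Set $\mathcal C=\{q\in\mathcal Q:B(q)\le4\beta/\epsilon\}$, $\ \nu\in\arg\max_{q\in\mathcal C}\log\det\Sigma_q$, and $\Sigma=\Sigma_\nu$.
2. Set $\omega=\max_{q,q'\in\mathcal C}\|\phi_q-\phi_{q'}\|_{\Sigma^{-1}}$ and $n=\min\{K,\lfloor\beta^2/(\kappa\omega^2)\rfloor\}$, with $n=K$ if $\omega=0$.
3. Start from $\hat Y\equiv0$ and $q_k=\nu$. In each of the next $n$ episodes $k$:
   - (a) Play $\pi_k=(1-\gamma)q_k+\gamma\nu$.
   - (b) If the component $\nu$ was drawn, set $\tilde\theta_k=\gamma^{-1}\Sigma^{-1}\big(y_{k,h}\phi(s_{k,h},a_{k,h})\big)_h$. Otherwise set $\tilde\theta_k=0$.
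   - (c) Set $\hat\theta_k=\tilde\theta_k\,\mathbb 1\{\|\tilde\theta_k\|_\Sigma\le G\sqrt{n/\ell}\}$.
   - (d) Choose $q_{k+1}\in\arg\min_{q\in\mathcal C}\big\|\phi_q-\phi_{q_k}-\frac{\omega}{2G\sqrt n}\Sigma\hat\theta_k\big\|_{\Sigma^{-1}}$.
   - (e) Set $\hat Y(q)\leftarrow\hat Y(q)+\langle\phi_{\pi_k}-\phi_q,\hat\theta_k\rangle$ for all $q$.
   - (f) If $\hat Y(q)\ge B(q)$ for some $q\in\mathcal Q$, return $\hat Y$.
4. Declare the phase *expired* and return $\hat Y$.

Each phase runs online gradient ascent (Zinkevich, 2003) over the mixtures against which the balance is small. Exploration uses a log-determinant design, as in Lee et al. (2021) and Anonymous (n.d.). Here the design and the estimator use the features actually visited.

A policy that is far behind enters $\mathcal C$ only with a small weight. If it starts to catch up, that weight earns enough to double the smallest balance, and the next phase gives it more weight. The agent thus profits from a change of leader before its balance against the new leader runs out.

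## 5 Theoretical Analysis

Let $\Delta_\theta(q)=\max_{q'\in\mathcal Q}\langle\phi_{q'}-\phi_q,\theta\rangle$ and $\bar\theta_k=\frac1k\sum_{j\le k}\theta_j$.

**Definition 1.** *The difficulty of a fixed reward parameter $\theta$ is*
$$\Gamma(\theta)=\inf_{q^*:\,\Delta_\theta(q^*)=0}\ \sup_{q\in\mathcal Q}\ \frac{\|\phi_q-\phi_{q^*}\|^2_{(\Sigma_q+\Sigma_{q^*})^{-1}}}{\Delta_\theta(q)+1/K}.$$

The numerator measures the variance of comparing two policies from their own trajectories. Write $\iota=\log(DK/\delta)$.

**Theorem 1 (Regret on every sequence).** *Under Assumption 1, against any adaptive adversary, Algorithm 1 satisfies with probability at least $1-\delta$*
$$\operatorname{Reg}(K;\Pi)=O\left(\min\left\{D^3\iota^{5/2}\sqrt K,\ \ D^7\iota^6\Big(1+\sum_{k=1}^K\min\Big\{1,\frac{\Gamma(\bar\theta_k)}k\Big\}\Big)\right\}\right).$$

**Theorem 2 (Regret after one shift).** *Let $\Pi$ be all Markov policies and $\delta=1/K$. Under Assumptions 1–3, Algorithm 1 satisfies*
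$$\mathbb E\operatorname{Reg}(K;\Pi)=O\big(A\,d^{10}H^9\iota^9/\sigma\big).$$
*Under Assumptions 1 and 2 alone, it satisfies $\mathbb E\operatorname{Reg}(K;\Pi)=O\big((2A)^Hd^9H^9\iota^9/\sigma\big)$. Both expectations include the shift.*

**Corollary 1.** *Fix an MDP and an infinite sequence $(\theta^0_k)$ satisfying Assumptions 1 and 2. For almost every shift $b$, the algorithm of Theorem 2, run with horizon $K$, has $\mathbb E[\operatorname{Reg}(K;\Pi)\mid b]=O(\log^{11}K)$. The constant depends on the instance and on $b$.*

Call an algorithm *state-blind* if its choice of policy depends only on earlier policies, rewards and internal randomness. The policies themselves may use the state. The algorithm of Anonymous (n.d.) is state-blind.

**Theorem 3 (Lower bounds).** *Let $\Pi$ be all Markov policies. There are instances satisfying Assumptions 1–3, with $H=1$, $A=2$, $d\le3$ and constant $\theta^0_k$, on which the following hold.*

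1. *For each $\sigma\le1/2$ and $K\ge8/\sigma^2$, every algorithm has expected regret $\Omega(\log(K\sigma^2)/\sigma)$.*
2. *For $\sigma=1/16$, every state-blind algorithm has expected regret $\Omega(\sqrt K)$.*

The first part is a standard Bayesian lower bound (compare Lai, 1987), included to show the dependence on $\sigma$. Theorem 2 also needs the shift to be hidden from the adversary, who could otherwise cancel it.

**Relationship between $\Gamma$ and the gaps.** Let $\Pi$ be finite, with best policy $\pi^*$ ahead of all others by $\Delta_{\min}$. Write $q=(1-\alpha)\pi^*+\alpha q'$, where $q'$ gives no weight to $\pi^*$. Then $\Sigma_q+\Sigma_{\pi^*}\succeq\alpha(\Sigma_{q'}+\Sigma_{\pi^*})$, so the numerator in Definition 1 is at most $2H\alpha$. Since $\Delta_\theta(q)\ge\alpha\Delta_{\min}$, we get $\Gamma\le2H/\Delta_{\min}$. Applying this to each $\bar\theta_k$ gives the following.

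**Corollary 2.** *Let $2\le|\Pi|<\infty$, and let $\lambda_k$ be the lead in cumulative value of the best policy over the runner-up after $k$ episodes. In the setting of Theorem 1, with probability at least $1-\delta$,*
$$\operatorname{Reg}(K;\Pi)=O\Big(D^7H\iota^6\sum_{k=1}^K\frac1{1+\lambda_k}\Big).$$

Stochastic rewards have $\lambda_k=k\Delta_{\min}$, which recovers the rate $\operatorname{polylog}(K)/\Delta_{\min}$. Theorem 2 goes beyond gaps. In the instance of Theorem 3(2), the policy gap and the action gap of He et al. (2021) are zero for every shift.

**Technical challenge and novelty.** Self-bounding arguments compare the agent with one policy that is good throughout, and no such policy need exist here. We instead keep the balance against every policy nearly nondecreasing, so that old estimation errors remain small relative to it. Related uses of negative regret appear in the restarts of Bubeck et al. (2017) and the increasing learning rates of Lee et al. (2020).

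Both upper bounds rely on the following potential lemma, proved in Appendix A.

**Lemma 1.** *Let $L_0\le L_1\le\dots\le L_n\le RL_0$ be positive functions on a nonempty set $\Omega$, spanning a space of dimension at most $N$. Then $\prod_{i=1}^n\sup_\Omega(L_i/L_{i-1})\le R^N$.*

### 5.1 Regret Analysis in the Adversarial Setting

Each phase doubles the estimated balance somewhere and barely reduces it anywhere. Lemma 1 therefore bounds the number of phases by $J$. A phase expires only if $\mathcal C$ is too wide to be resolved at accuracy $\epsilon\beta$. But $\mathcal C$ contains the true leader and consists of policies that are nearly optimal for $\bar\theta_k$, so its width is controlled by $\Gamma(\bar\theta_k)$. This bounds the loans. Appendix B gives the proof.

### 5.2 Regret Analysis in the Shifted Setting

It remains to bound $\mathbb E\,\Gamma(\bar\theta_k)$. As the offset of an action increases, so does the set of states where it is optimal. By Lemma 1, the feature covariance on this set can grow sharply at only a few offsets. At a typical offset, the optimal policy's own data therefore cover the states near a tie. This plays the role of the isolation lemma of Mulmuley et al. (1987), although near ties persist. Appendix C gives the proof.

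## 6 Conclusion

With known transitions and finitely many actions, one random shift of the action rewards gives polylogarithmic regret against every oblivious sequence of linear rewards. The same algorithm retains both BoBW rates. It remains open whether this holds with unknown transitions, whether $(2A)^H$ can be removed for nonlinear transitions, and what the right powers of $d$ and $H$ are.

## A Analysis of the Potential

Lemma 1 is a relative of the elliptical potential lemma and of bounds on online Lewis weights (Woodruff & Yasuda, 2023). Our proof uses the characteristic function of a cone (see Güler, 1996).

*Proof of Lemma 1.* We may assume the dimension is exactly $N$. Choose a basis of the span, and identify each point of $\Omega$ with its vector of basis values. Then $\Omega$ spans $\mathbb R^N$, and the $L_i$ are linear forms spanning the dual.

Let $\mathcal K$ be the closed convex cone generated by $\Omega$. It has nonempty interior, and $0\le L_0\le\dots\le L_n\le RL_0$ on it. If $L_0(x)=0$ for some $x\in\mathcal K$, then all $L_i(x)$ vanish, so $x=0$. Hence $I_i=\int_{\mathcal K}e^{-L_i}$ is finite and positive. By scaling, $I_n\ge R^{-N}I_0$.

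Fix $z\in\Omega$. A line parallel to $z$ that meets $\mathcal K$ does so in a half-line $x+\mathbb R_+z$. Along it,
$$\int_0^\infty e^{-L_i(x+tz)}dt=\frac{e^{-L_i(x)}}{L_i(z)}\le\frac{L_{i-1}(z)}{L_i(z)}\int_0^\infty e^{-L_{i-1}(x+tz)}dt .$$
Fubini's theorem gives $L_i(z)/L_{i-1}(z)\le I_{i-1}/I_i$. Take the supremum over $z$ and multiply over $i$. □

## B Analysis in the Adversarial Setting

Consider one phase. First-order optimality of $\nu$ gives $\operatorname{tr}(\Sigma^{-1}\Sigma_q)\le D$ for $q\in\mathcal C$. Since $\Sigma$ is block diagonal, Jensen's inequality then gives $\|\phi_q\|_{\Sigma^{-1}}^2\le D$. Thus
$$\Sigma_q\preceq D\Sigma\quad(q\in\mathcal C),\qquad \omega^2\le4D,\qquad n\ge1. \tag{1}$$
Let $\hat Y_k$ be $\hat Y$ after episode $k$. Let $Y_k$ be the same sum with each $\hat\theta_j$ replaced by $\theta_j$.

**Lemma 2.** *Given the history before a phase, with probability at least $1-\delta/J$, every episode $k$ of the phase satisfies*
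$$-\epsilon B\le\hat Y_k\le2B,\qquad|\hat Y_k-Y_k|\le\epsilon B\qquad\text{on }\mathcal Q.$$

*Proof.* Sums run over the episodes $j\le k$ of the phase, and $\mathbb E_j$ conditions on the past and on $\theta_j$. Put $\xi=\omega G\sqrt{n\ell}$. The choice of $n$ gives $\xi\le\epsilon\beta/10$.

*Step 1: concentration.* We have $\mathbb E_j\tilde\theta_j=\theta_j-\Sigma^{-1}\theta_j/K$ and $\mathbb E_j\|\tilde\theta_j\|_\Sigma^2\le G^2$. In the $\Sigma$-norm, the ridge bias is at most $\sqrt{D/K}$ and the truncation bias is at most $G^2/(G\sqrt{n/\ell})$. Therefore
$$\|\mathbb E_j\hat\theta_j-\theta_j\|_\Sigma\le2G\sqrt{\ell/n}.$$
Apply Lemma 7 to the centered versions of the following sequences, stopped at the end of the phase:

- $\hat\theta_j$ in the $\Sigma$-norm, with $c=2G\sqrt{n/\ell}$ and $V=nG^2$;
- $\langle\phi_{\pi_j}-\phi_\nu,\hat\theta_j\rangle$, with $c=2\omega G\sqrt{n/\ell}$ and $V=n\omega^2G^2$;
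- $\|\hat\theta_j\|_\Sigma^2$, with $c=nG^2/\ell$ and $V=n^2G^4/\ell$.

With probability at least $1-6e^{-\ell}=1-\delta/J$, we obtain for all $k$
$$\Big\|\sum_j(\hat\theta_j-\theta_j)\Big\|_\Sigma\le5G\sqrt{n\ell},\quad \Big|\sum_j\langle\phi_{\pi_j}-\phi_\nu,\hat\theta_j-\theta_j\rangle\Big|\le5\xi,\quad \sum_j\|\hat\theta_j\|_\Sigma^2\le4nG^2 .$$
The first two bounds give $|\hat Y_k-Y_k|\le10\xi\le\epsilon\beta$ on $\mathcal C$.

*Step 2: extension beyond $\mathcal C$.* Let $q^\circ$ minimize $B$. For $q\notin\mathcal C$, choose $\alpha\in(0,1)$ so that $q'=(1-\alpha)q^\circ+\alpha q$ has $B(q')=4\beta/\epsilon$. Every affine $f$ satisfies
$$f(q)=\frac{f(q')-(1-\alpha)f(q^\circ)}\alpha,\qquad \frac1\alpha=\frac{B(q)-\beta}{(4/\epsilon-1)\beta}\le\frac{\epsilon B(q)}{3\beta}. \tag{2}$$
So $|f|\le\epsilon\beta$ on $\mathcal C$ implies $|f|\le\epsilon B$ on $\mathcal Q$. This proves $|\hat Y_k-Y_k|\le\epsilon B$.

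One episode changes $\hat Y$ by at most $\omega G\sqrt{n/\ell}\le\epsilon\beta$ on $\mathcal C$, hence by at most $\epsilon B$ on $\mathcal Q$. The stopping rule in Line 3(f) now gives $\hat Y_k\le2B$.

*Step 3: the lower bound.* With step size $\eta=\omega/(2G\sqrt n)$, the standard bound for projected gradient ascent gives, for $q\in\mathcal C$,
$$\sum_j\langle\phi_q-\phi_{q_j},\hat\theta_j\rangle\le\frac{\omega^2}{2\eta}+\frac\eta2\sum_j\|\hat\theta_j\|_\Sigma^2\le2\omega G\sqrt n\le\frac{\epsilon\beta}5 .$$
If $\omega=0$, the left side is zero. Since $\phi_{q_j}-\phi_{\pi_j}=\frac\gamma{1-\gamma}(\phi_{\pi_j}-\phi_\nu)$ and $\hat Y_k(\nu)\le8\beta/\epsilon$,
$$\hat Y_k(q)\ge-\frac{\epsilon\beta}5-\frac{16\gamma\beta}\epsilon=-\epsilon\beta\qquad(q\in\mathcal C).$$
For $q\notin\mathcal C$, equation (2) and $\hat Y_k(q^\circ)\le2\beta$ give $\hat Y_k(q)\ge-3\beta/\alpha\ge-\epsilon B(q)$. □

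From now on, assume that the conclusion of Lemma 2 holds in each of the first $J$ phases. This has probability at least $1-\delta$. Let $B_i$ and $\beta_i$ be the values at the start of phase $i$.

An expired phase ends before episode $K$, so it has $1\le n<K$ and $\beta^2<\kappa\omega^2(n+1)$. With (1), this gives
$$\beta^2\le2\kappa n\omega^2\qquad\text{and}\qquad\beta\le2\sqrt{\kappa DK}. \tag{3}$$

**Lemma 3.** *There are at most $J$ phases, and the algorithm never resorts to arbitrary play. Every episode $k$ of phase $i$ satisfies $B_i/2\le X_k\le3B_i$. Moreover, $U_K\le3\sqrt{\kappa D}+4\beta_*$, where $\beta_*$ is the value of $\beta$ in the last expired phase, or zero if there is none.*

*Proof.* Lemma 2 gives $B_{i+1}\ge(1-\epsilon)B_i$ for $i\le J$. Since $(1-\epsilon)^J\ge3/4$,
$$B_i\ge\tfrac34B_{i'}\qquad(i'\le i\le J+1). \tag{4}$$
In particular, $\beta_i\ge2\sqrt{\kappa D}$.

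During phase $i\le J$, the difference $X_k-(B_i+\hat Y_k)$ is the sum of the estimation errors of phases $1,\dots,i$. By (4), its absolute value is at most $\epsilon\sum_{i'\le i}B_{i'}\le B_i/3$. Lemma 2 then yields $B_i/2\le X_k\le3B_i$.

If phase $i$ expires, then $B_{i+1}\ge(3-\epsilon)\beta_i$. By (4), later phases have $\beta\ge2\beta_i$. The loans of Line 4 therefore sum to at most twice the last one. By (3), the total loaned through phase $J$ is at most $11\sqrt{\kappa DK}$.

Suppose phase $J+1$ begins. The accumulated error is at most $B_{J+1}/3$, and $B_1\ge3H$, so
$$B_{J+1}\le\tfrac32\big(11\sqrt{\kappa DK}+HK\big)\le6KB_1 .$$
The functions $L_i=(1-\epsilon)^{-i}B_{i+1}$, for $0\le i\le J$, are positive, nondecreasing in $i$, and affine in $\phi_q$. They satisfy $L_J\le8KL_0$. Either way of ending a phase gives $\sup L_i/L_{i-1}\ge2$. Lemma 1 implies $2^J\le(8K)^{D+1}$, contradicting the choice of $J$. □

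*Proof of Theorem 1.* Since $X_K\ge0$, regret is at most $3\sqrt{\kappa D}+4\beta_*$. As $\kappa=O(D^5\iota^5)$, equation (3) gives the $\sqrt K$ bound.

For the second bound, consider the last expired phase, if there is one, and any episode $k$ in it. Let $q^*$ be optimal for $\bar\theta_k$. Then $q^*$ minimizes $X_k$, so
$$B(q^*)\le2X_k(q^*)\le2X_k(q^\circ)\le6\beta .$$
Thus $q^*\in\mathcal C$. For every $q\in\mathcal C$,
$$k\Delta_{\bar\theta_k}(q)=X_k(q)-X_k(q^*)\le12\beta/\epsilon-\beta/2 .$$
Since $\beta\ge2$, this gives $\Delta_{\bar\theta_k}(q)+1/K\le12\beta/(\epsilon k)$.

By (1), $\Sigma_q+\Sigma_{q^*}\preceq2D\Sigma$. These facts hold for every optimal $q^*$. Definition 1, the triangle inequality and $\omega^2\le4D$ therefore give
$$\omega^2\le\frac{96D\beta}\epsilon\min\Big\{1,\frac{\Gamma(\bar\theta_k)}k\Big\}.$$
Sum over the $n$ episodes of the phase and use (3):
$$\beta_*\le\frac{192\kappa D}\epsilon\sum_{k=1}^K\min\Big\{1,\frac{\Gamma(\bar\theta_k)}k\Big\}.$$
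Finally, $\kappa D/\epsilon=O(D^7\iota^6)$. □

## C Analysis in the Shifted Setting

Set $\zeta=1/(DK)$.

**Lemma 4.** *Let $\mathcal F$ be a family of nonnegative measures of mass at most one, spanning a space of dimension at most $N\ge1$. Let $(u_t)_{t\in\mathbb R}$ be measurable functions with $u_{t'}-u_t\ge t'-t$ whenever $t'\ge t$. There is a function $\Lambda\ge0$ with $\int_{\mathbb R}\Lambda=O(N\iota^2)$ such that*
$$\int\frac m{|u_t|+\zeta}\,dF\le(1+\Lambda(t))\Big(\int m\,dF+\zeta\Big)$$
*for all $t$, all $F\in\mathcal F$, and all measurable $m$ with $\mathbb 1\{u_t>0\}\le m\le1$.*

*Proof.* Define $L_t(F)=\zeta+F(u_t>0)$ and $\psi_\eta(t)=\log\sup_{\mathcal F}(L_{t+\eta}/L_{t-\eta})$. The supremum may be taken over a countable dense subset, so it is measurable. The functions $L_t$ are nondecreasing in $t$, affine in $F$, and valued in $[\zeta,1+\zeta]$. Lemma 1 gives
$$\sum_{i\in\mathbb Z}\psi_\eta(t+2\eta i)\le(N+1)\log(1+1/\zeta).$$
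Integrating over $t\in[0,2\eta)$ yields $\int\psi_\eta=O(\eta N\iota)$.

Fix $t$, $F$ and $m$. Put $T=\int m\,dF+\zeta$ and $S=\int_{\{|u_t|<\eta\}}m\,dF$. The set $\{|u_t|<\eta\}$ lies in $\{u_{t+\eta}>0\}$. It is disjoint from $\{u_{t-\eta}>0\}$, where $m=1$. Hence
$$S\le L_{t+\eta}(F)-L_{t-\eta}(F)\le(e^{\psi_\eta(t)}-1)L_{t-\eta}(F)\le(e^{\psi_\eta(t)}-1)(T-S).$$
It follows that $S\le(1-e^{-\psi_\eta(t)})T\le\psi_\eta(t)T$.

Let $\eta$ range over the $O(\iota)$ numbers $\zeta2^j$ in $[\zeta,2)$. For every real $u$,
$$\frac1{|u|+\zeta}\le1+\sum_\eta\frac2\eta\mathbb 1\{|u|<\eta\}.$$
The function $\Lambda=\sum_\eta2\psi_\eta/\eta$ therefore has the required properties. □

Now fix any $\theta^0$ and let $\theta$ be its random shift. Let $Q^*_h$ and $V_h^*$ be the optimal value functions for $\theta$. Let $\pi^*$ play the optimal action $a^*=a_h^*(s)$ of lowest index. Define
$$g_h(s,a)=V_h^*(s)-Q_h^*(s,a),\qquad u_{h,a}(s)=Q_h^*(s,a)-\max_{a'\ne a}Q_h^*(s,a').$$
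Telescoping the Bellman equations gives $\Delta_\theta(\pi)=\sum_h\mathbb E^\pi g_h$. Also,
$$g_h(s,a)=-u_{h,a}(s)\ge u_{h,a^*}(s)\ge0\qquad(a\ne a^*). \tag{5}$$

**Lemma 5.** *Under Assumptions 1–3, $\mathbb E\,\Gamma(\theta)=O(Ad^3H^2\iota^2/\sigma)$.*

*Proof.* Fix $(h,a)$ and condition on all other offsets. Then $u_{h,a}$ is a fixed function plus $b_{h,a}$. Apply Lemma 4 to the measures $\langle\phi(s,a),w\rangle^2\rho(ds)$, where $\|w\|\le1$ and $\rho$ is the step-$h$ state distribution of any policy. This family does not depend on $b$, and by Assumption 3 it has dimension at most $d^3$. Evaluating at $t=b_{h,a}$ gives a random variable $\Lambda_{h,a}$ with mean $O(d^3\iota^2/\sigma)$.

Fix $q\in\mathcal Q$ and a unit vector $v\in\mathbb R^D$. Let $\bar\pi$ be a Markov policy with the marginals of $(q+\pi^*)/2$. Let $f_h$ be its $Q$-function for the rewards $\langle\phi,v_h\rangle$. Assumption 3 and Jensen's inequality give
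$$f_h=\langle\phi,w_h\rangle\ \text{ with }\ \|w_h\|\le\sqrt d\sum_{j\ge h}\|v_j\|\le\sqrt D,\qquad\mathbb E^{\bar\pi}f_h^2\le H\|v\|^2_{\Sigma_{\bar\pi}}.$$

Let $\rho_h^*$ be the state distribution of $\pi^*$. Let $\mathbb E_h$ average over $s\sim\rho_h^*$ and $a\sim\bar\pi_h(\cdot\mid s)$. The performance difference lemma (Kakade & Langford, 2002) states that
$$\langle\phi_{\pi^*}-\phi_{\bar\pi},v\rangle=\sum_h\mathbb E_h[f_h(s,a^*)-f_h(s,a)].$$
By Cauchy–Schwarz, its square is at most
$$\Big(\sum_h\mathbb E_h[g_h+\zeta]\Big)\Big(\sum_h\mathbb E_h\Big[\mathbb 1\{a\ne a^*\}\frac{2f_h(s,a^*)^2+2f_h(s,a)^2}{g_h(s,a)+\zeta}\Big]\Big). \tag{6}$$
The marginals of $\pi^*$ are at most twice those of $\bar\pi$. So the first factor is at most $2\Delta_\theta(\bar\pi)+H\zeta\le\Delta_\theta(q)+1/K$.

Let $m_{h,a}(s)$ equal $1$ if $a=a_h^*(s)$, and $\bar\pi_h(a\mid s)$ otherwise. By (5), $m_{h,a}=1$ wherever $u_{h,a}>0$. Using (5) again, and then Lemma 4 with $w=w_h/\sqrt D$, the second factor of (6) is at most
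$$2\sum_{h,a}\int\frac{m_{h,a}f_h(\cdot,a)^2}{|u_{h,a}|+\zeta}d\rho_h^*\le2\sum_{h,a}(1+\Lambda_{h,a})\Big(\int m_{h,a}f_h(\cdot,a)^2d\rho_h^*+\frac1K\Big).$$
In both cases of its definition, $m_{h,a}\rho_h^*$ is at most twice the state-action marginal of $\bar\pi$. The last bracket is therefore at most $3H\|v\|_{\Sigma_{\bar\pi}}^2$.

Since $\phi_{\pi^*}-\phi_q=2(\phi_{\pi^*}-\phi_{\bar\pi})$ and $2\Sigma_{\bar\pi}=\Sigma_q+\Sigma_{\pi^*}$,
$$\langle\phi_{\pi^*}-\phi_q,v\rangle^2\le12H\Big(\Delta_\theta(q)+\frac1K\Big)\|v\|^2_{\Sigma_q+\Sigma_{\pi^*}}\sum_{h,a}(1+\Lambda_{h,a}).$$
This holds for all $q$ and $v$, so $\Gamma(\theta)\le12H\sum_{h,a}(1+\Lambda_{h,a})$. Take expectations. □

**Lemma 6.** *Under Assumptions 1 and 2, $\mathbb E\,\Gamma(\theta)=O((2A)^Hd^2H^2\iota^2/\sigma)$.*

*Proof.* For an action sequence $\mathbf a$, let $\mathsf P_{\mathbf a}$ be the law of the trajectory that plays $\mathbf a$. Put $\mathsf P=\sum_{\mathbf a}\mathsf P_{\mathbf a}$. We may take $q$ to be Markov, so its trajectory law has density $Z_q=\prod_hq_h(a_h\mid s_h)$ relative to $\mathsf P$. Write $Z_*\in\{0,1\}$ for the density of $\pi^*$, and let $u=\min_hu_{h,a_h}(s_h)$.

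Where $Z_*=0$, equation (5) gives $|u|=\max_hg_h(s_h,a_h)$. Where $Z_*=1$, telescoping $1-Z_q$ and using (5) gives
$$(1-Z_q)|u|\le\sum_h\Big(\prod_{j<h}q_j(a_j\mid s_j)\Big)\sum_aq_h(a\mid s_h)g_h(s_h,a).$$
Under $\pi^*$, the $h$-th term has mean $\mathbb E^q[g_h\mathbb 1\{\text{no deviation from }\pi^*\text{ before }h\}]\le\mathbb E^qg_h$. Adding the two cases,
$$\int|Z_q-Z_*|(|u|+\zeta)\,d\mathsf P\le2\Delta_\theta(q)+2\zeta .$$
For a unit vector $v$, let $F_v=\sum_h\langle\phi_h,v_h\rangle^2\le1$. Let $m=\max\{Z_q,Z_*\}$, which equals one where $u>0$. Cauchy–Schwarz gives
$$\langle\phi_q-\phi_{\pi^*},v\rangle^2\le2H(\Delta_\theta(q)+\zeta)\sum_{\mathbf a}\int\frac{mF_v}{|u|+\zeta}\,d\mathsf P_{\mathbf a}. \tag{7}$$

Fix $\mathbf a$ and move the shift along the direction $c_{h,a}=2^{H-h}\mathbb 1\{a=a_h\}$. A move of size $t>0$ raises every continuation value after step $h$ by an amount in $[0,(2^{H-h}-1)t]$. It therefore raises $u_{h,a_h}$, and hence $u$, by at least $t$.

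Apply Lemma 4 on each line parallel to $c$, to the measures $F_v\,d\mathsf P_{\mathbf a}$, with $N=d^2H$. This defines a measurable function $\Lambda_{\mathbf a}(b)$. The projection of $[0,\sigma]^{HA}$ onto $c^\perp$ has volume $\sigma^{HA-1}\|c\|_1/\|c\|_2$, so
$$\mathbb E\Lambda_{\mathbf a}=O(\|c\|_1d^2H\iota^2/\sigma)=O(2^Hd^2H\iota^2/\sigma).$$
Finally, $\int mF_v\,d\mathsf P_{\mathbf a}+\zeta\le\|v\|^2_{\Sigma_q+\Sigma_{\pi^*}}$. Thus (7) yields $\Gamma(\theta)\le2H\sum_{\mathbf a}(1+\Lambda_{\mathbf a})$. Take expectations. □

*Proof of Theorem 2.* Each $\bar\theta_k$ is the shift of the deterministic vector $\frac1k\sum_{j\le k}\theta_j^0$. Apply Theorem 1 conditionally on $b$. Then use Lemma 5 or Lemma 6 for each $k$, together with $\sum_k1/k=O(\iota)$. The failure event contributes at most $\delta HK=H$. □

*Proof of Corollary 1.* Let $T_K(b)$ be the second bound of Theorem 1 with $\delta=1/K$, plus $H$. It bounds the conditional expected regret. It is nondecreasing in $K$, because both regularizers in Definition 1 decrease with $K$. By Lemma 6, $\mathbb E\,T_{2^j}=O(j^9)$. Markov's inequality and the Borel–Cantelli lemma give $T_{2^j}\le j^{11}$ for all large $j$, almost surely. □

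## D Lower Bounds

*Proof of Theorem 3.* We use Bernoulli rewards with means in $[1/4,3/4]$. For such means, $\mathrm{KL}(x,y)\le6(x-y)^2$.

*Part 1.* Take one state and mean rewards $1/4+b_a$. Let $x=|b_1-b_2|$. Swapping the offsets exchanges the best action, and the two laws of the first $k$ episodes have KL divergence at most $6kx^2$. By Lemma 8 and symmetry, the expected regret in episode $k$ is at least $\frac14\mathbb E[xe^{-6kx^2}]$.

The density of $x$ is at least $1/\sigma$ on $[0,\sigma/2]$. For $k\ge4/\sigma^2$, integrating over $[0,k^{-1/2}]$ gives at least $e^{-6}/(8\sigma k)$. Sum over $k$.

*Part 2.* Let $s$ be uniform on $[0,1]$, and set
$$r(s,1)=\tfrac12+b_1+\tfrac18(1-2s),\qquad r(s,2)=\tfrac12+b_2 .$$
These are linear in $\phi(s,1)=(1,0,1-2s)/\sqrt2$ and $\phi(s,2)=(0,1,0)/\sqrt2$.

A policy that plays action 1 with total probability $p$ has value at most $\frac12+b_2+p(b_1-b_2)+p(1-p)/8$. Equality holds for the threshold policy $s\le p$. Its regret is therefore at least $(p-p^*)^2/8$, where $p^*=\frac12+4(b_1-b_2)$.

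Let $\eta=K^{-1/4}/64$. For $b\in[1/64,3/64]^2$, define $b'=b+\eta(1-p^*,-p^*)\in[0,1/16]^2$. This raises $p^*$ by $4\eta$ and changes the value of any policy by $\eta(p-p^*)$.

Let $R(b)$ be the expected regret given $b$. A state-blind learner sees one Bernoulli variable per episode, whose mean is the value of its policy. The KL divergence between its histories under $b$ and $b'$ is thus at most $48\eta^2R(b)$. Applying Lemma 8 to the event $\{p_k\ge p^*+2\eta\}$ in each episode gives
$$R(b)+R(b')\ge\tfrac14K\eta^2e^{-48\eta^2R(b)} .$$
Either $R(b)\ge\eta^{-2}$, or the right side is at least $e^{-48}K\eta^2/4$. In both cases $R(b)+R(b')=\Omega(\sqrt K)$. The map $b\mapsto b'$ is affine with determinant one, so integrating over $b$ proves the claim. □

## E Concentration and Testing Inequalities

**Lemma 7** (Pinelis, 1994, Theorem 3.4, in Bernstein form). *Let $Z_1,\dots,Z_n$ be martingale differences in a Hilbert space. Suppose that, almost surely, $\|Z_j\|\le c$ and $\sum_j\mathbb E[\|Z_j\|^2\mid\text{past}]\le V$. With probability at least $1-2e^{-\ell}$, every partial sum has norm at most $\sqrt{2V\ell}+2c\ell/3$.*

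**Lemma 8** (Bretagnolle–Huber; Lattimore & Szepesvári, 2020, Theorem 14.2). *For probability measures $P,P'$ and any event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.*
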